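# SELF-DUAL SET CONTAINMENTS WITH STRICT AND WEAK INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha\neq0$, we determine the invertible matrices $T$ for which some set $S\subset\mathbb R^n$ has $TS$ as its strict polar $\{v\mid \forall x\in S,\ \langle v,x\rangle<\alpha\}$, and we do the same for the weak polar. When $\alpha>0$, the weak equation always has a solution, possibly unbounded. The strict equation is governed by a sign condition and by multiplicative relations among finitely many points of the unit circle, and for some $T$ it has solutions but no Borel solution. When $\alpha<0$, a Borel solution exists whenever a solution exists. The results are applied to fixed points of the $\lambda$-quasiconjugate.

*Key words and phrases.* set containment, strict polar, evenly convex set, self-polar set, quasiconjugate function.

## 1. Introduction

The containments of a set $S\subset\mathbb R^n$ in open and closed halfspaces are recorded by its polar sets
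$$S^{*(\diamond,\alpha)}=\{v\in\mathbb R^n\mid \forall x\in S,\ \langle v,x\rangle\diamond\alpha\},$$
where $\diamond$ is $<$ or $\le$. Strict polarity goes back to Fenchel [4]. Suzuki [16] expressed polar sets of quasiconvex systems through level sets of quasiconjugates, using $\alpha=1$ for the feasible set and $\alpha=-1$ for the sets excluded by reverse convex constraints. We ask when such a dual description is a linear copy of the original set. For which invertible matrices $T$ does
$$TS=S^{*(\diamond,\alpha)}\tag{$E_{\diamond,\alpha}$}$$
have a solution? For a solution $S$, the containment $S\subset\{x\mid\langle Tv,x\rangle\diamond\alpha\}$ holds exactly when $v$ itself belongs to $S$.

Earlier work concerns weak inequalities. Reem and Reich [13] studied $(E_{\le,1})$ in Hilbert space, following the analogous problem for the Fenchel conjugate [9]. They proved existence and uniqueness for positive definite operators and existence for some others, and they found operators for which no bounded neighborhood of $0$ is a solution. Higueras-Montaño and Jonard-Pérez [8] treated symmetric matrices. Jensen [10] studied polytopal solutions for orthogonal $T$, and showed that they force $T$ to have finite even order. Invariant sets of general order reversing quasi involutions are discussed in [1]. To our knowledge, the strict equation has not been studied. It behaves differently already for $T=I$ and $\alpha=1$, where strict polarity exchanges the open and closed unit balls and has no fixed point.

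In this paper, we decide the solvability of $(E_{\diamond,\alpha})$ for every invertible $T$, both inequalities and every $\alpha\ne0$. The equation $(E_{\le,1})$ is always solvable if unbounded sets are admitted (Theorem 1). The main result, Theorem 6, gives necessary and sufficient conditions for $(E_{<,1})$ to have a solution and to have a Borel solution. For orthogonal $T$, it says that a solution exists if and only if, for each eigenvalue $z$ of odd order, some $-z^j$ with $j\in\mathbb Z$ is also an eigenvalue. A Borel solution exists if and only if the same is true of the eigenvalues of infinite order as well. Theorems 7 and 9 settle the case $\alpha<0$, where no such arithmetic occurs.

## 2. Notation and Preliminaries

After a dilation of $S$, we may assume $\alpha=\pm1$. The axiom of choice is assumed. Put
$$b(x,y)=\langle Tx,y\rangle,\qquad P_{\diamond,\alpha}(S)=\{x\mid\forall y\in S,\ b(x,y)\diamond\alpha\}.$$
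Then $(E_{\diamond,\alpha})$ reads $S=P_{\diamond,\alpha}(S)$. This makes sense in any *space*, by which we mean a finite dimensional real vector space $V$ with a nondegenerate bilinear form $b$. The *asymmetry* of $b$ (see [14]) is the operator $A$ such that
$$b(x,y)=b(y,Ax)=b(Ax,Ay).\tag{1}$$
In matrix terms, $A=(T^{\top})^{-1}T$. A set $X$ is *invariant* if $AX=X$. By (1), the generalized eigenspaces of $A$ for $\lambda$ and $\mu$ are $b$-orthogonal unless $\lambda\mu=1$. In particular, the spectrum of $A$ is closed under inversion.

The left and right orthogonal complements of an invariant subspace $L$ coincide, and are denoted by $L^\perp$. If $L$ is isotropic, that is, $L\subset L^\perp$, then $L^\perp/L$ is again a space. We call it a *reduction* of $V$. A reduction of a reduction is a reduction.

**Definition 1.** A space is *of orthogonal type* if $b(x,y)=\langle Rx,y\rangle$ for some inner product and some operator $R$ orthogonal for it. In this case $A=R^2$.

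**Proposition 1.**

(i) A space is of orthogonal type if and only if $\{A^j\mid j\in\mathbb Z\}$ is bounded. Otherwise $\|A^j\|\to\infty$ as $|j|\to\infty$.

(ii) Every space has a reduction of orthogonal type.

(iii) If $X$ is an invariant subspace, then some reduction is the orthogonal sum of $X/(X\cap X^\perp)$ and a space of orthogonal type.

*Proof.* (i) Suppose the powers are bounded. Choose an $A$-invariant inner product and write $b(x,y)=\langle Mx,y\rangle$. By (1), $M$ commutes with $A$ and $M^*=MA^{-1}$. Thus $M$ is normal, and its polar decomposition $M=HR$ has commuting factors. The inner product $\langle Hx,y\rangle$ is as required. The converse is clear. The last assertion follows from the Jordan form, since the spectrum is closed under inversion.

(ii) After reducing by a maximal invariant isotropic subspace, we may assume that there is no nonzero one. The sums of the generalized eigenspaces with $|\lambda|<1$ and with $|\lambda|>1$ are isotropic, so all eigenvalues have modulus one. Let $p$ be the squarefree part of the minimal polynomial. Then $p(A^{-1})=\pm A^{-\deg p}p(A)$. If $p(A)\ne0$, the image of its last nonzero power is therefore isotropic, which is impossible. Hence $A$ is semisimple and (i) applies.

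(iii) Reduce by $X\cap X^\perp$, and apply (ii) to the orthogonal complement of the image of $X$. $\square$

**Proposition 2.** Fix $\diamond$ and $\alpha=\pm1$.

(i) Every solution is nonempty, convex and invariant.

(ii) The preimage in $L^\perp$ of a solution in $L^\perp/L$ is a solution in $V$. It is Borel if and only if the solution in $L^\perp/L$ is Borel.

(iii) Every solution arises in this way from a solution with nonempty interior in some reduction.

*Proof.* Write $P=P_{\diamond,\alpha}$.

(i) Polar sets are convex, and $P(\emptyset)=V$. For $x,y\in S$ we have $b(A^{-1}x,y)=b(y,x)$, so $A^{-1}S\subset S$. Then $b(Ax,y)=b(x,A^{-1}y)$ gives $AS\subset S$.

(ii) The preimage $S$ contains a translate of $L$, so $P(S)\subset L^\perp$, and the equation can be checked in the quotient. For the Borel assertion, use a linear section of the quotient map.

(iii) Put $L=(\operatorname{span}S)^\perp$. From $S=P(S)$ we get $S+L=S$. Hence $L\subset\operatorname{span}S=L^\perp$, and $S/L$ is a solution which spans $L^\perp/L$. Its affine hull contains $0$, because $0\in S$ if $\alpha=1$, and $2S\subset S$ if $\alpha=-1$. So it has interior points. $\square$

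Let $V_+$ be the sum of the generalized eigenspaces of $A$ for positive eigenvalues. Then $V=V_+\oplus V_+^\perp$. On $V_+$, let $D=\log A$ be the logarithm with real eigenvalues, and put $\beta(x,y)=b(e^{-D/2}x,y)$. Functions of $A$ are polynomials in $A$, so (1) shows that $\beta$ is symmetric and nondegenerate and that $D$ is skew for $\beta$. Moreover,
$$b(A^jx,y)=\beta(e^{(j+1/2)D}x,y),\qquad b(x,x)=\beta(Qx,Qx),\quad Q=\cosh(D/2)^{1/2}.\tag{2}$$
Thus $b(x,x)$ and $\beta(x,x)$ take the same values on each invariant subspace of $V_+$. The following condition will be used throughout.

**(C1)** $b(x,x)<0$ for some $x\in V_+$.

We call a closed convex invariant cone $C$ *negative* if $b\le0$ on $C\times C$.

**Proposition 3.**

(i) If (C1) fails, then no reduction contains a nonzero pointed negative cone.

(ii) If a negative cone $C$ has an interior point $y$, then $C$ is pointed, and there exists $c>0$ such that
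$$b(A^jy,y)\le-c\|A^j\|\quad\text{for all } j\in\mathbb Z.\tag{3}$$

*Proof.* (i) By the Perron–Frobenius theorem for cones, such a cone contains an eigenvector of $A$ with positive eigenvalue. It lifts to a nonzero $x\in V_+$ with $b(x,x)\le0$. But if (C1) fails, then $\beta$ is positive definite, and (2) gives $b(x,x)>0$.

(ii) If $\pm d\in C$, then $b(d,\cdot)$ vanishes on $C$, so $d=0$. For $u,v$ in a small fixed ball, add the inequalities $b(A^j(y+u),y+v)\le0$ and $b(A^j(y-u),y-v)\le0$. This gives $b(A^jy,y)\le-b(A^ju,v)$. Now minimize over $u$ and $v$. $\square$

The next set replaces the spectrum of $T$ when $T$ is not orthogonal.

**Definition 2.** Let $\Sigma$ be the set of $z\in\mathbb C$ with $|z|=1$ for which there exists $x\in V$ such that
$$b(A^jx,x)=\operatorname{Re}z^{2j+1}\quad\text{for all }j\in\mathbb Z.$$
An element $z\in\Sigma$ is *unpaired* if $-z^j\notin\Sigma$ for all $j\in\mathbb Z$.

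Taking $x=0$ shows that $\pm i\in\Sigma$. An element of even order is never unpaired, since it equals $-z^j$ for some $j$.

**Proposition 4.**

(i) In every reduction of orthogonal type, $\operatorname{spec}R\subset\Sigma$.

(ii) If $z\in\Sigma$ and $-z\notin\Sigma$, then $z\in\operatorname{spec}R$ in every such reduction.

(iii) In some such reduction, $\Sigma=\operatorname{spec}R\cup\{\pm i\}$. In particular, $\Sigma$ is finite.

(iv) If $V$ is of orthogonal type, then this equality holds for $V$ itself.

*Proof.* For (i), lift a unit vector from a line or plane on which $R$ acts as $z$.

Let $|z|=1$ and $z\neq\pm i$, and let $V(z)$ be the real generalized eigenspace of $A$ for $z^2,\bar z^2$. The space $V$ is the orthogonal sum of the distinct subspaces $V(z)$ and the remaining generalized eigenspaces. Invariant subspaces split accordingly, so the summands can be reduced independently.

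On $V(z)$, the symmetric form $b(x,y)+b(y,x)=b(x,(I+A)y)$ is nondegenerate, and it gives invariant subspaces the same orthogonal complements as $b$. The difference between its numbers of positive and negative squares is therefore unchanged by reduction. In a reduction of orthogonal type, this difference is $\operatorname{sgn}(\operatorname{Re}z)(m(z)-m(-z))$, where $m(z)$ is the dimension of the real eigenspace of $R$ for $z,\bar z$. Hence $m(z)-m(-z)$ is the same in all such reductions.

Now let $z\in\Sigma\setminus\{\pm i\}$. Take $x$ as in Definition 2, and let $X$ be the span of its orbit. The vectors $A^jx$ have the same Gram matrix as the vectors $z^{2j}$ for the form $\operatorname{Re}(zu\bar v)$. The latter vectors span $\mathbb C$, or $\mathbb R$ if $z=\pm1$. So $X/(X\cap X^\perp)$ is of orthogonal type with $R=z$. By Proposition 1(iii), $m(z)>0$ in some reduction.

If $-z\notin\Sigma$, then $m(-z)=0$ always, and (ii) follows. If both $z$ and $-z$ belong to $\Sigma$, name them so that $m(z)-m(-z)\le0$. A reduction of $V(z)$ with $m(z)>0$ then has both as eigenvalues. Making these choices in all summands proves (iii).

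In (iv), $b(A^jx,x)=\sum_w c_ww^{2j+1}$, where $c_w\ge0$ and $c_w=0$ for $w\notin\operatorname{spec}R$. If this equals $\operatorname{Re}z^{2j+1}$ with $z\ne\pm i$, then comparing the coefficients of the sequence $(z^{2j})_j$ gives $c_z-c_{-z}>0$. $\square$

## 3. Self-dual containments with a positive parameter

In this section $\alpha=1$. We begin with the weak equation.

**Theorem 1.** For every invertible $T$, the equation $(E_{\le,1})$ has a solution.

*Proof.* The closed unit ball is a solution in a space of orthogonal type. Apply Propositions 1(ii) and 2(ii). $\square$

The strict and weak polars of a cone coincide, which settles one case of the strict equation.

**Theorem 2.** If (C1) holds, then some closed convex cone solves $(E_{<,1})$.

*Proof.* Let $\beta$ have $p$ positive and $q\ge1$ negative squares. If $p\geq1$ and $q\ge2$, then $V_+$ contains an invariant isotropic line. Indeed, take an eigenvector of $D$ with nonzero eigenvalue if there is one, a vector in $\ker D\cap\operatorname{im}D$ if $D\neq0$ is nilpotent, and any isotropic vector if $D=0$. Reduction by this line replaces $(p,q)$ with $(p-1,q-1)$.

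We thus reach $q=1$ or $p=0$. In the latter case $D=0$, since $D$ is skew for a definite form and has real eigenvalues. We can then split off $q-1$ dimensions as a space of orthogonal type. After reducing $V_+^\perp$ as well, we obtain a reduction $U\oplus W$, where $\beta$ has exactly one negative square on $U$ and $W$ is of orthogonal type.

On this reduction $b(x,y)=\tilde\beta(Bx,y)$, where $\tilde\beta=\beta\oplus\langle\cdot,\cdot\rangle$ is a Lorentzian form and $B=e^{D/2}\oplus R$ is an isometry of it. Let $C$ be one of the two closed convex cones forming $\{x\mid\tilde\beta(x,x)\le0\}$. For $u\in U\cap\operatorname{int}C$, the path $e^{tD}u$ stays in $\operatorname{int}C$, so $BC=C$. Since $C=\{x\mid\forall y\in C,\ \tilde\beta(x,y)\le0\}$, we get $P_{<,1}(C)=B^{-1}C=C$. Apply Proposition 2(ii). $\square$

In Theorems 3, 4 and 5, the space is of orthogonal type, and $K^\circ=K^{*(\le,1)}$. Put
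$$G_0=\{R^{2j}\mid j\in\mathbb Z\},\qquad G=\operatorname{cl}G_0,$$
and let $\Gamma$ denote either of these groups.

Let $K$ be a compact convex set with $0\in\operatorname{int}K$ and $RK=K^\circ$. It is $G$-invariant. Let $\mathcal F$ be the family of its nonempty proper exposed faces, and put
$$\sigma F=\{y\in K\mid\forall x\in F,\ \langle Rx,y\rangle=1\}.$$
Conjugation of faces is an inclusion reversing bijection between the nonempty proper exposed faces of $K$ and of $K^\circ$, and its inverse is again conjugation [15, Section 2.1]. Hence $\sigma$ is an inclusion reversing bijection of $\mathcal F$, it commutes with $G$, and $\sigma^2F=R^2F$. The next theorem selects the boundary points of $K$ which a strict solution will contain.

**Theorem 3.** Assume that $\sigma F\ne\gamma F$ for all $F\in\mathcal F$ and $\gamma\in\Gamma$. Then $(E_{<,1})$ has a solution with closure $K$. If $\Gamma=G$, it can be chosen Borel.

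*Proof.* Choose $\tau:\mathcal F\to\mathbb R$ whose fibers are the $\Gamma$-orbits. Order the pairs $r(F)=(\dim F,\tau(F))$ lexicographically, and put
$$\mathcal U=\{F\in\mathcal F\mid r(F)>r(\sigma F)\}.$$
Since $r(\sigma^2F)=r(F)\ne r(\sigma F)$, exactly one of $F$ and $\sigma F$ belongs to $\mathcal U$. If $F\in\mathcal U$ and $F\subsetneq F'\in\mathcal F$, then $r(F')>r(F)>r(\sigma F)>r(\sigma F')$, so $F'\in\mathcal U$.

For a boundary point $x$, let $E_x$ be the smallest exposed face containing it. Then $\sigma E_x=\{y\in K\mid\langle Rx,y\rangle=1\}$. Define
$$S=\operatorname{int}K\cup\{x\in\operatorname{bd}K\mid E_x\in\mathcal U\}.$$
A face $F\in\mathcal F$ meets $S$ if and only if $F\in\mathcal U$, because $E_y\subset F$ for $y\in F$, with equality on the relative interior. Therefore, for $x\in\operatorname{bd}K$,
$$x\in P_{<,1}(S)\iff\sigma E_x\notin\mathcal U\iff x\in S.$$
Also $\operatorname{int}K\subset P_{<,1}(S)\subset K$, since $RK=K^\circ$. So $S$ is a solution.

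Let $\Gamma=G$, and use Hausdorff metrics. The orbit of $F$ depends continuously on $F$, as a point of the compact metric space of closed families of compact subsets of $K$. That space has a Borel injection into $\mathbb R$, so $\tau$ can be chosen Borel. The dimension is lower semicontinuous. The compact-valued maps $x\mapsto\sigma E_x$ and $F\mapsto\sigma F$ are upper semicontinuous, hence Borel. Thus the condition $\sigma E_x\notin\mathcal U$ defines a Borel set. $\square$

The unit ball usually violates the assumption of Theorem 3. We construct a better body by attaching a short segment to each offending point of the sphere.

**Theorem 4.** Assume that, for each eigenvalue $z$ of $R$ of odd order, some $-z^j$ with $j\in\mathbb Z$ is an eigenvalue of $R$. Then $(E_{<,1})$ has a bounded solution. If the assumption also holds for each eigenvalue of infinite order, then it has a bounded Borel solution.

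*Proof.* Take $\Gamma=G_0$ for the first assertion and $\Gamma=G$ for the second. Let $Z$ be the set of unit vectors fixed by some element of $R\Gamma$. It is invariant under $R$ and $G$.

*Step 1: the segments.* Write $V$ as an orthogonal sum of lines $V_k=\mathbb R$ and planes $V_k=\mathbb C$ on which $R$ acts as multiplication by $z_k$, where $z_k$ is nonreal for the planes. Each $g\in RG$ acts on $V_k$ by a scalar $g_k$.

Suppose that $x_k\neq0$ for some $x\in Z$. Then $g_k=1$ for some $g\in R\Gamma$, so $z_k$ has odd order, or $\Gamma=G$ and $z_k$ has infinite order. For each such $k$, choose $l(k)$ and $j(k)$ with $z_{l(k)}=-z_k^{j(k)}$. If $z_k^{j(k)}$ is real, then it equals $1$, and we take $j(k)=0$. By continuity,
$$g_{l(k)}=-g_k^{j(k)}\quad\text{for all }g\in RG.\tag{4}$$
For $x\in Z$, let $k=k(x)$ be the first index with $x_k\ne0$, and define
$$h(x)=|x_k|^2\,(x_k/|x_k|)^{j(k)}\in V_{l(k)}.$$
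Then $0<\|h(x)\|\le1$. By (4), $h(gx)=-gh(x)$ for $g\in RG$, and hence $h(\gamma x)=\gamma h(x)$ for $\gamma\in G$.

Although $h$ may be discontinuous, there is a constant $c\geq1$ such that, for $u,x\in Z$ and $d=\|u-x\|$,
$$|\langle u,h(x)\rangle|\le d^2,\qquad-\langle h(u),h(x)\rangle\le cd^2.\tag{5}$$
To see this, put $k=k(x)$, and note that $u_k=0$ implies $\|h(x)\|=|x_k|^2\le d^2$. By (4), one of $u_k$ and $u_{l(k)}$ is zero, which gives the first inequality. If $k(x)<k(u)$, then $u_k=0$, which gives the second; the case $k(u)<k(x)$ is symmetric. If $k(u)=k(x)$, use $-\langle h(u),h(x)\rangle\le\|h(u)-h(x)\|^2/4$ and the fact that $\zeta\mapsto|\zeta|^2(\zeta/|\zeta|)^j$ is Lipschitz on the unit disc.

Choose $\varepsilon>0$ with $2\varepsilon+c\varepsilon^2\le1/2$. For $s,t\in[0,\varepsilon]$, (5) gives
$$\langle u-sh(u),x+th(x)\rangle\le1-d^2/2+2\varepsilon d^2+c\varepsilon^2d^2\le1.\tag{6}$$

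*Step 2: the body.* Call a set $Y$ *admissible* if it is $G$-invariant and $\langle Rx,y\rangle\le1$ for all $x,y\in Y$. Since $R(x+sh(x))=Rx-sh(Rx)$, (6) shows that
$$\{x+th(x)\mid x\in Z,\ 0\le t\le\varepsilon\}\cup\{y\mid\|y\|\le1/2\}$$
is admissible. Following the maximality argument of [1, 2], extend it to a maximal admissible set $K$. Then $K$ is compact and convex, $0\in\operatorname{int}K$, and $RK\subset K^\circ$.

Suppose that $Rx\in K^\circ$ and $x\notin K$. Let $t\in(0,1)$ be maximal with $tx\in K$, and put $x'=\sqrt t\,x$. For $\gamma\in G$ we have $\langle Rx',\gamma x'\rangle=\langle Rx,\gamma tx\rangle\le1$. Together with $Rx'\in K^\circ$ and (1), this shows that $K\cup Gx'$ is admissible. So $x'\in K$, although $\sqrt t>t$. This contradiction proves $RK=K^\circ$.

*Step 3: the faces.* Suppose that $\sigma F=\gamma F$ with $F\in\mathcal F$ and $\gamma\in\Gamma$. Put $g=\gamma^{-1}R$. Then
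$$F=\{y\in K\mid\forall x\in F,\ \langle gx,y\rangle=1\},\tag{7}$$
and $g^2F=F$, because $R^2F=\sigma^2F=\gamma^2F$. The centroid $x$ of $F$ is fixed by $g^2$. So it is an orthogonal sum $x=x^++x^-$ with $gx^\pm=\pm x^\pm$, and (7) gives $\|x^+\|^2-\|x^-\|^2=1$. The vector $u=x^+/\|x^+\|$ belongs to $Z\subset K$, whence $\|x^+\|=\langle gu,x\rangle\le1$. Thus $x^-=0$, $gx=x$ and $x\in Z$.

Put $y=x+\varepsilon h(x)\in K$. By (5), $\langle x,h(x)\rangle=0$, so $\langle gx,y\rangle=1$. The function $\langle g\,\cdot,y\rangle$ is at most $1$ on $F$ and equals $1$ at the relative interior point $x$. Hence it equals $1$ on $F$, and $y\in F$ by (7). However,
$$\langle gy,y\rangle=\langle x-\varepsilon h(x),x+\varepsilon h(x)\rangle=1-\varepsilon^2\|h(x)\|^2<1,$$
which contradicts (7). So Theorem 3 applies. $\square$

We turn to the obstruction. The end of its proof is the classical argument that an irrational rotation has no measurable two-coloring (see [11]).

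**Theorem 5.** Let $z$ be an eigenvalue of $R$ such that no $-z^j$ with $j\in\mathbb Z$ is an eigenvalue. If $S$ is a bounded solution of $(E_{<,1})$, then $z$ has infinite order and $S$ is not Borel.

*Proof.* Let $x$ be a unit vector in a line or plane on which $R$ acts as $z$. The order of $z$ is not even. If it is an odd number $k$, put $g=R^k$. If it is infinite, let $g$ be a cluster point of a sequence of odd powers $R^k$ with $z^k\to1$. In both cases $g\in RG$ and $gx=x$.

Let $H=\{\gamma\in G\mid\gamma x=x\}$, and let $W$ be the fixed subspace of $H$. We claim that $g$ is the identity on $W$. Each eigenvalue $w$ of $R$ defines a character $\chi_w$ of $G$ with $\chi_w(R^2)=w^2$. If $w$ occurs on $W$, then $\chi_w$ is trivial on $H=\ker\chi_z$. Every character of a closed subgroup of the circle is a power, so $\chi_w=\chi_z^j$ for some $j$. Thus $w=\pm z^j$. The assumption gives $w=z^j$, which proves the claim.

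The compact convex set $K=\operatorname{cl}S$ is $G$-invariant. Since $K^\circ=\operatorname{cl}S^{*(<,1)}$, we have $gK=RK=K^\circ$. Averaging over $H$ shows that the orthogonal projection of $K$ onto $W$ is $K\cap W$. Therefore, for $u\in W$,
$$u\in K\iff u=gu\in K^\circ\iff\forall y\in K\cap W,\ \langle u,y\rangle\le1.$$
So $K\cap W$ is its own polar in $W$, and hence is the closed unit ball of $W$. In particular, $x\in K\cap K^\circ$. The face $F=\{y\in K\mid\langle x,y\rangle=1\}$ is $H$-invariant, so its centroid lies in $F\cap W=\{x\}$. Thus $x$ is in the relative interior of $F$.

Let $\gamma\in G$. If $\gamma x\notin S$, then $\langle R\gamma x,y\rangle\ge1$ for some $y\in S$. The function $\langle R\,\cdot,y\rangle$ is less than $1$ on $S$ and at most $1$ on $K$. It must equal $1$ on $\gamma F$, so $\gamma F\cap S=\emptyset$. Consequently,
$$\gamma x\notin S\iff\gamma F\cap S=\emptyset\iff\gamma x\in S^{*(<,1)}=RS.$$
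Put $\gamma_0=R^{-1}g\in G$ and $\Omega=\{\gamma\in G\mid\gamma x\in S\}$. Since $R^{-1}x=\gamma_0x$, we have shown that
$$\gamma\notin\Omega\iff\gamma\gamma_0\in\Omega.\tag{8}$$
The set $\Omega$ is invariant under $G_0$. If $z$ has odd order, then $\gamma_0\in G_0$, contrary to (8). If $S$ is Borel, then $\Omega$ has Haar measure $0$ or $1$, being invariant under a dense subgroup. But (8) gives it measure $1/2$. $\square$

Combining these results, we obtain the characterization for an arbitrary matrix.

**Theorem 6.** Let $T$ be an invertible $n\times n$ matrix. Then (i) and (ii) below are equivalent, and so are (iii) and (iv).

(i) $TS=S^{*(<,1)}$ for some $S\subset\mathbb R^n$.

(ii) (C1) holds, or no unpaired element of $\Sigma$ is a root of unity.

(iii) $TS=S^{*(<,1)}$ for some Borel set $S\subset\mathbb R^n$.

(iv) (C1) holds, or $\Sigma$ has no unpaired element.

*Proof.* By Theorem 2, we may assume that (C1) fails. Take the reduction in Proposition 4(iii). If $z$ has odd or infinite order, then $-z^j\neq\pm i$ for all $j$. Hence (ii) and (iv) give the respective assumptions of Theorem 4, and Proposition 2(ii) yields (i) and (iii).

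Conversely, let $S$ be a solution and let $z\in\Sigma$ be unpaired. By Proposition 2, we may pass to a reduction in which $S$ has interior points. The recession cone $C$ of $\operatorname{cl}S$ is negative, and $b\le0$ on $C\times S$. If $\pm d\in C$, then $b(d,\cdot)$ vanishes on $S$, so $d=0$. Proposition 3(i) now gives $C=\{0\}$, that is, $S$ is bounded.

Since $S-S$ is a bounded invariant neighborhood of $0$, this reduction is of orthogonal type. By Proposition 4(i) and (ii), $z$ is an eigenvalue of $R$ and no $-z^j$ is. By Theorem 5, $z$ is not a root of unity and $S$ is not Borel. $\square$

**Example.** Let $R_\theta$ be the rotation of the plane by $\theta$. For $T=R_\theta$, the strict equation has no solution if $T$ has odd order, a Borel solution if $T$ has even order, and only non-Borel solutions if $T$ has infinite order. In the last case, one solution is the open unit disc together with every second point of each orbit on the circle. In $\mathbb R^4$, there is a bounded Borel solution for $R_{2\pi/9}\oplus(-R_{2\pi/3})$, but no solution at all for $R_{2\pi/3}\oplus(-R_{2\pi/9})$.

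The non-Borel case is not exceptional.

**Corollary.** Consider the matrices $T$ for which $T+T^\top$ is positive definite. If $n$ is odd, then $(E_{<,1})$ has no solution. If $n$ is even, then for almost every such $T$ it has solutions, none of which is Borel.

*Proof.* Condition (C1) fails, and $A$ preserves the positive definite form $b(x,x)$. So the space is of orthogonal type, and the eigenvalues of $R$ have positive real parts. If $n$ is odd, then $1\in\Sigma$ is unpaired by Proposition 4(iv).

Let $n$ be even, and write $T=H+N$ with $H$ symmetric and $N$ skew. The eigenvalues of $R$ are $e^{\pm i\arctan t_k}$, where $\pm it_k$ are those of $H^{-1/2}NH^{-1/2}$. For fixed $H$, Lebesgue measure in $N$ gives the $t_k$ an absolutely continuous joint distribution. Hence $\pi$ and the $n/2$ angles are almost always linearly independent over $\mathbb Q$. In that case the unpaired elements are the eigenvalues of $R$, and all have infinite order. $\square$

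## 4. Self-dual containments with a negative parameter

In this section $\alpha=-1$. Here even the weak equation may have no solution.

**Theorem 7.** For an invertible $T$, the equation $(E_{\le,-1})$ has a solution if and only if (C1) holds.

*Proof.* A solution with interior points in a reduction generates a nonzero negative cone with interior points. Hence (C1) is necessary, by Propositions 2 and 3.

Conversely, in the notation of the proof of Theorem 2, put $K=\{x\in C\mid\tilde\beta(x,x)\le-1\}$. For $x\in C$, the reverse Cauchy–Schwarz inequality gives $\sup_{y\in K}\tilde\beta(x,y)=-(-\tilde\beta(x,x))^{1/2}$. For $x\notin C$, the supremum is infinite. Thus $P_{\le,-1}(K)=B^{-1}K=K$. $\square$

The strict equation depends on two further conditions.

**(C2)** $b(x,x)>0$ for some $x\in(A-I)V_+$.

**(C3)** There exist $x_1,x_2\in V$ such that $b(A^jx_k,x_l)=-\delta_{kl}$ for all $j\in\mathbb Z$ and $k,l\in\{1,2\}$.

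We shall use the existence, uniqueness and duality of hyperbolic affine spheres [3, 5]; see also [12]. Let $C$ be a closed pointed convex cone with interior points, in dimension at least two. For a given volume element, there is a unique complete hyperbolic affine sphere $M_C$ with center $0$ and mean curvature $-1$ which is asymptotic to $\operatorname{bd}C$. Changing the volume element dilates it. It is smooth and strictly convex, meets each ray of $\operatorname{int}C$ once, and bounds the closed convex set $[1,\infty)M_C\subset\operatorname{int}C$. The conormal map $\nu$ sends $y\in M_C$ to the linear functional equal to $1$ on the tangent hyperplane at $y$. It is a diffeomorphism onto an affine sphere of this kind for the dual cone.

**Theorem 8.** If (C2) holds, then $(E_{<,-1})$ has a Borel solution.

*Proof.* *Step 1: a vector $x$ for which the numbers $b(A^jx,x)$ are negative and unbounded.* Suppose that $Du=\lambda u$ with $u\ne0$ and $\lambda\ne0$. Take $v$ in the generalized eigenspace for $-\lambda$ with $\beta(u,v)=-1$. Then $x=u+v$ satisfies $\beta(e^{tD}x,x)=-2\cosh\lambda t$, and (2) applies.

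Otherwise $D$ is nilpotent. Since $\operatorname{im}D=(A-I)V_+$, (C2) gives $y$ with $\beta(D^2y,y)=-\beta(Dy,Dy)<0$. The numbers $\beta(D^ky,y)$ vanish for odd $k$. Let $2r\geq2$ be the last index for which they do not vanish, and put $q(s)=\sum_{k\le 2r}\beta(D^ky,y)s^{2r-k}$. For every power series $f$, $\beta(f(D)y,y)$ is the coefficient of $s^{2r}$ in $fq$. Let $\eta$ be the sign of $q(0)$, and choose an even polynomial $p$ with $p^2q\equiv\eta \pmod{s^{2r+1}}$. For $x=D^ap(D)y$ with $a\in\{0,1\}$,
$$\beta(e^{tD}x,x)=(-1)^a\eta\,\frac{t^{2r-2a}}{(2r-2a)!}.$$
If $\eta=-1$, take $a=0$. If $\eta=1$, then $r\ge2$, and we take $a=1$. Again (2) applies.

*Step 2: a self-dual cone.* Let $X$ be the span of the orbit of $x$. Pass to a reduction $U\oplus W$ with $U=X/(X\cap X^\perp)$ and $W$ of orthogonal type. The powers of $A$ are unbounded on $U$, and the orbit of $x$ generates a negative cone with an interior point $y$ relative to $U$. By Proposition 3(ii), (3) holds on $U$. With a smaller constant it holds on $U\oplus W$, because $\|A^j|_U\|\ge1$ and the powers are bounded on $W$. Hence $b(A^ju,v)<0$ for all $j$ and all $u,v$ in a small ball around $y$ in $U\oplus W$. Let $C$ be a maximal negative cone containing this ball.

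We claim that $C=P_{\le,0}(C)$. Otherwise take $v\in P_{\le,0}(C)\setminus C$, and let $v_0=(1-t)y+tv$, with $t<1$, be the last point of $[y,v]$ in $C$. Then
$$b(A^jv_0,v_0)\le(1-t)\,b(A^jy,v_0)\le(1-t)^2\,b(A^jy,y)\le-c(1-t)^2\|A^j\|.$$
So a point $v_1$ of the segment slightly beyond $v_0$ satisfies $b(A^jv_1,v_1)\le0$ for all $j$. Since $v_1\in P_{\le,0}(C)$, its orbit and $C$ generate a larger negative cone, which is a contradiction.

*Step 3: the solution.* The map $J:x\mapsto-b(x,\cdot)$ takes $C$ onto its dual cone. By uniqueness, $M=M_C$ is invariant, since $|\det A|=1$, and $JM$ is a dilate of $\nu(M)$. Dilating $M$ scales these two sets by reciprocal factors, so we may assume $JM=\nu(M)$. Then $\rho=\nu^{-1}J$ is a homeomorphism of $M$, and for $u,v\in M$,
$$b(u,v)\le-1,\quad\text{with equality if and only if }v=\rho u.\tag{9}$$
By (1) and (9), $\rho^2=A$ on $M$. Propositions 1(i) and 3(ii) therefore give $\|\rho^ku\|\to\infty$ as $|k|\to\infty$, for each $u\in M$. Let $k(u)$ be the least integer minimizing $\|\rho^ku\|$. This is a Borel function, and $k(\rho u)=k(u)-1$. Put
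$$S=(1,\infty)M\cup\{u\in M\mid k(u)\text{ is even}\}.$$
By (9), a point $tu$ with $t>0$ and $u\in M$ belongs to $P_{<,-1}(S)$ exactly when $t>1$, or $t=1$ and $\rho u\notin S$. Thus $P_{<,-1}(S)\cap\operatorname{int}C=S$. The convex set $P_{<,-1}(S)$ is contained in $C$, so each of its points is a limit of points of $S$. Since $\operatorname{cl}S\subset\operatorname{int}C$, we conclude that $P_{<,-1}(S)=S$. Apply Proposition 2(ii). $\square$

We can now complete the characterization.

**Theorem 9.** For an invertible $n\times n$ matrix $T$, the following are equivalent.

(i) $TS=S^{*(<,-1)}$ for some $S\subset\mathbb R^n$.

(ii) $TS=S^{*(<,-1)}$ for some Borel set $S\subset\mathbb R^n$.

(iii) (C2) or (C3) holds.

*Proof.* Clearly (ii) implies (i). To show that (iii) implies (ii), it remains to treat (C3). Apply Proposition 1(iii) to the span of the orbits of $x_1$ and $x_2$. This gives a reduction $\mathbb R^2\oplus W$ with
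$$b((s,t,w),(s',t',w'))=-ss'-tt'+\langle Rw,w'\rangle.$$
Let $S$ consist of the points with $s\ge(1+\|w\|^2)^{1/2}$ and $t\ge0$ at which at least one of these inequalities is strict. For two such points, $ss'-\langle Rw,w'\rangle\ge1$, and equality forces $t,t'>0$. Hence $S\subset P_{<,-1}(S)$.

Conversely, a point $(s,t,w)$ of $P_{<,-1}(S)$ satisfies both weak inequalities, as we see by letting $t'\to\infty$ and $t'\to0$ and using the computation in Theorem 7. They cannot both be equalities, since the point $(s,1,Rw)\in S$ would then give the value $-1$. So $S$ is a Borel solution.

Now assume (i), and pass to a reduction in which the solution $S$ has interior points.

Suppose first that this reduction is not of orthogonal type. Applying Propositions 1(i) and 3(ii) to the cone generated by $S$, and lifting, we find $x\in V$ with $b(A^jx,x)\to-\infty$ as $j\to\infty$. Let $x_+$ be its component in $V_+$. A real polynomial with no root in $[0,\infty)$ divides a nonzero polynomial with nonnegative coefficients, by Pólya's theorem [7, Theorem 56]. So some such polynomial $\sum p_ks^k$ annihilates $A$ on $V_+^\perp$, and
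$$\sum_kp_k\,b(A^{j+k}x_+,x_+)=\sum_kp_k\,b(A^{j+k}x,x)\to-\infty.$$
Thus the even function $\varphi(t)=\beta(e^{tD}x_+,x_+)$ is unbounded below.

If (C2) fails, then $\beta$ is negative semidefinite on $\operatorname{im}D$. On the quotient of $\operatorname{im}D$ by its radical, $D$ is skew for a definite form and has real eigenvalues, so it vanishes. Hence
$$\varphi''(t)=-\beta(e^{tD}Dx_+,Dx_+)=-\beta(Dx_+,Dx_+)\ge0.$$
Then $\varphi\ge\varphi(0)$, which is a contradiction. So (C2) holds.

Suppose next that the reduction is of orthogonal type. Let $\pi$ be the orthogonal projection onto $W=\ker(A-I)$, which is the average over $G$. For $x,y\in S$, the continuous function $\gamma\mapsto b(\gamma x,y)$ is at most $-1$ on $G$ and less than $-1$ at the identity. So $b(\pi x,y)<-1$, and $\pi S=S\cap W$. It follows that $S\cap W$ is a solution in $W$, where $b$ is symmetric.

If (C3) fails, then $b$ has exactly one negative square on $W$. Take $x\in S\cap W$ and put $u=(-b(x,x))^{-1/2}x$. The reverse Cauchy–Schwarz inequality gives $b(u,y)\le-(-b(y,y))^{1/2}<-1$ for all $y\in S\cap W$. Thus $u\in S$, although $b(u,u)=-1$. So (C3) holds. $\square$

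The two signs of $\alpha$ are easily compared when $T$ is orthogonal. Then (C2) fails, (C1) says that $-1$ is an eigenvalue, and (C3) says, after averaging over $j$, that its multiplicity is at least two. So for $\alpha<0$, passing from weak to strict inequalities requires one more eigenvalue $-1$. For $\alpha>0$, it brings in the multiplicative structure of the whole spectrum. The homogeneous case $\alpha=0$ is not treated here.

## 5. Application to self-conjugate quasiconvex functions

The $\lambda$-quasiconjugate of $f:\mathbb R^n\to[-\infty,\infty]$, introduced by Greenberg and Pierskalla [6], is
$$f^\nu_\lambda(u)=\lambda-\inf\{f(x)\mid\langle u,x\rangle\ge\lambda\}.$$
Call $f$ *self-conjugate* if $f=f^\nu_\lambda\circ T$. For example, $\frac12+\log\|x\|$ is self-conjugate for $\lambda=1$ and every orthogonal $T$. Conjugation exchanges the levels $t$ and $\lambda-t$. Theorems 6 and 9 decide when the middle level must be attained, with no continuity assumption on $f$.

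**Theorem 10.** Let $T$ be invertible and $\lambda=\pm1$. The following are equivalent.

(i) Every self-conjugate function takes the value $\lambda/2$.

(ii) $(E_{<,\lambda})$ has no solution.

The equivalence remains true if both the functions and the solutions are required to be Borel.

*Proof.* Put $S=\{x\mid f(x)<\lambda/2\}$. As in [16, Theorem 1], $f^\nu_\lambda(Tx)\le\lambda/2$ if and only if $x\in P_{<,\lambda}(S)$. If $f$ is self-conjugate and omits $\lambda/2$, then $S$ is therefore a solution. Conversely, if $S$ is a solution, then the function equal to $-\infty$ on $S$ and to $\infty$ elsewhere is self-conjugate. Both constructions preserve the Borel property. $\square$

In particular, let $\lambda=1$ and let $T$ be a plane rotation of infinite order. Then every Borel self-conjugate function takes the value $1/2$, but some self-conjugate function does not.

## References

[1] S. Artstein-Avidan, S. Sadovsky and K. Wyczesany, *A zoo of dualities*, J. Geom. Anal. 33 (2023), Paper No. 238.

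[2] G. P. Barker and J. Foran, *Self-dual cones in Euclidean spaces*, Linear Algebra Appl. 13 (1976), pp. 147–155.

[3] S.-Y. Cheng and S.-T. Yau, *On the regularity of the Monge–Ampère equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$*, Comm. Pure Appl. Math. 30 (1977), pp. 41–68.

[4] W. Fenchel, *A remark on convex sets and polarity*, Comm. Sém. Math. Univ. Lund, Tome Supplémentaire (1952), pp. 82–89.

[5] S. Gigena, *On a conjecture by E. Calabi*, Geom. Dedicata 11 (1981), pp. 387–396.

[6] H. J. Greenberg and W. P. Pierskalla, *Quasi-conjugate functions and surrogate duality*, Cah. Cent. Étud. Rech. Opér. 15 (1973), pp. 437–448.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[8] L. F. Higueras-Montaño and N. Jonard-Pérez, *A topological insight into the polar involution of convex sets*, arXiv:2205.08575.

[9] A. N. Iusem, D. Reem and S. Reich, *Fixed points of Legendre–Fenchel type transforms*, J. Convex Anal. 26 (2019), pp. 275–298.

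[10] A. Jensen, *Self-polar polytopes*, arXiv:1902.00784.

[11] A. S. Kechris, S. Solecki and S. Todorcevic, *Borel chromatic numbers*, Adv. Math. 141 (1999), pp. 1–44.

[12] J. Loftin, *Survey on affine spheres*, in Handbook of Geometric Analysis, No. 2, International Press, 2010, pp. 161–191.

[13] D. Reem and S. Reich, *Fixed points of polarity type operators*, J. Math. Anal. Appl. 467 (2018), pp. 1208–1232.

[14] C. Riehm, *The equivalence of bilinear forms*, J. Algebra 31 (1974), pp. 45–66.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[16] S. Suzuki, *Set containment characterization with strict and weak quasiconvex inequalities*, J. Global Optim. 47 (2010), pp. 273–285.
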